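# Homomorphic Sensing of Sparse Vectors with Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic real matrix with $2k$ rows determines every $k$-sparse vector of $\mathbb R^n$ from its measurements in unknown order. It does so up to sign even when the signs of the measurements are lost. We ask what remains of this when the matrix must be written with small integers or with a fixed alphabet. For both problems and every number of rows $m\ge Ck\log(en/k)$, we determine the least possible size of integer entries up to a constant factor, and show that random matrices attain it. In particular, recovering all of $\mathbb R^n$ from $O(n)$ unlabeled measurements takes entries of order exactly $\sqrt n$. For a fixed alphabet there is a dichotomy. The least number of measurements is $\exp(\Theta(n^{1/3}))$ if the alphabet lies in an arithmetic progression, as $\{0,1\}$ does, and is polynomial in $n$ otherwise. We prove the corresponding dichotomy for every sparsity and every number of missing measurements.

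*Keywords:* homomorphic sensing, unlabeled sensing, integer sparse recovery, Littlewood–Offord problem, discrete random matrices.

## 1. Introduction

### 1.1. The height of the homomorphic sensing property

Let $\mathcal X\subset\mathbb R^n$ and let $\mathcal T$ be a finite set of linear maps on $\mathbb R^n$. Following [1, 2], write $\operatorname{hsp}(\mathcal X,\mathcal T)$ if $\tau(x)=\tau'(x')$, with $x,x'\in\mathcal X$ and $\tau,\tau'\in\mathcal T$, forces $x=x'$. Write $\operatorname{hsp}_\pm(\mathcal X,\mathcal T)$ if it forces $x=\pm x'$.

Let $\mathcal K$ be the set of $k$-sparse vectors, where $1\le k\le n$. Denote by $\mathcal S_m$ the permutation matrices, by $\mathcal B_m$ the diagonal sign matrices, and by $\mathcal S_{r,m}$ the matrices that select $r$ of $m$ coordinates in any order. For an $m\times n$ matrix $A$, the property $\operatorname{hsp}(\mathcal K,\mathcal S_mA)$ says that the multiset of entries of $Ax$ determines $x\in\mathcal K$. The property $\operatorname{hsp}_\pm(\mathcal K,\mathcal S_m\mathcal B_mA)$ says that the multiset of their absolute values determines $\pm x$.

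Peng and Tsakiris [1, Theorem 5] proved that both hold for generic $A$ once $m\ge2k$. Integer matrices are Zariski dense, so some of them have these properties. How large must their entries be?

**Definition 1 (height).** The *height* of an integer matrix is the largest absolute value of an entry. Let $b(m,n,k)$ be the least height of an $A\in\mathbb Z^{m\times n}$ with $\operatorname{hsp}(\mathcal K,\mathcal S_mA)$. Define $b_\pm(m,n,k)$ in the same way from $\operatorname{hsp}_\pm(\mathcal K,\mathcal S_m\mathcal B_mA)$.

Only the matrix is restricted here, and the signals remain real. Both quantities are non-increasing in $m$, since zero rows may be appended. Table 1 lists our results.

| Result | Content |
|---|---|
| Theorem 1 | the order of $b$ and $b_\pm$ |
| Theorem 2 | random integer matrices attain this order |
| Theorem 3 | the number of rows for any fixed alphabet, with missing measurements |
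| Corollary 1 | dense signals and the compressed sensing regime |

*Table 1: Summary of results.*

### 1.2. Examples and related work

Take $k=1$ and a matrix of zeros and ones. With labeled measurements it suffices that the columns be distinct and nonzero, which takes $\lceil\log_2(n+1)\rceil$ rows. Without labels the columns must have distinct nonzero weights, so $m\ge n$. For general $k$, random $\pm1$ matrices with $O(k\log(en/k))$ rows suffice in the labeled problem [3]. We will see that the unlabeled problem behaves very differently.

Fukshansky, Needell and Sudakov [4] and Konyagin and Sudakov [5] studied the labeled analogue of Definition 1, namely integer matrices of small height whose maximal minors are all nonzero. The closest unlabeled result is due to Con [6]. He obtains Reed–Solomon codes that withstand permutations and deletions, over prime fields whose size is at least exponential in the dimension. Kovačević and Tan [7] study codes of multisets without a linearity constraint.

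### 1.3. Existing homomorphic sensing theory

The threshold $2n$ for unlabeled sensing was found in [8] for matrices with continuously distributed entries. It was extended to other families of maps in [2, 9], and to subspace arrangements and sparse vectors in [1]. These results show that the bad matrices lie in a null set or in a proper subvariety. They do not decide whether a given small box of integer matrices lies entirely in that set. To our knowledge, the order of $b$ and the number of binary measurements needed have not been studied.

Our proofs borrow several ideas. The lower bounds combine concentration with the pigeonhole principle, as is done in [5]. The upper bounds use the order-theoretic approach of Erdős [10] and Stanley [11] to the Littlewood–Offord problem. Counting vectors modulo a prime, stratified by their anticoncentration, comes from work on the singularity of random matrices, for example [12]. Reduction modulo a random prime is the usual fingerprinting device.

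## 2. Main Results

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. Put

$$Q=k\log(en/k),\qquad 
\beta=\frac{\log(en)}{\log\big(m/\log(en)\big)}+\frac{\sqrt k\,\log(en/k)}{\log^{3/2}(m/Q)},$$

where $\beta$ is defined for $m>Q$. The proofs are given in §4 and §5.

### 2.1. Integer matrices

**Theorem 1 (optimal height).** *There is an absolute constant $C_0$ such that the following holds, with $b^*$ equal to either $b(m,n,k)$ or $b_\pm(m,n,k)$.*

*i) If $m\ge C_0Q$, then $b^*\asymp1+\beta$.*

*ii) If $C_0k\le m\le C_0Q$, then*
$$c\,\frac Q{\sqrt k}\,e^{cQ/m}\le b^*\le C\,\frac Q{\sqrt k}\,e^{CQ/m}.$$

The first term of $\beta$ comes from $1$-sparse signals. The second comes from signals with $k$ entries equal to $\pm1$. We do not determine the height in the remaining range $2k\le m<C_0k$, and we make no claim about efficient decoding.

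### 2.2. Random matrices

**Theorem 2 (random matrices are optimal).** *There is an absolute constant $C_1$ with the following property. Let $n\ge C_1$, let $B$ be an integer with $1\le B\le n$, and assume one of*

$$\text{(H1)}\quad m\ge C_1Q,\ \ B\ge C_1\beta;\qquad\qquad 
\text{(H2)}\quad m\ge C_1k,\ \ B\ge C_1\frac Q{\sqrt k}\,e^{C_1Q/m}.$$

*Let $A$ have independent entries uniform on $\{0,\dots,B\}$. Then $\operatorname{hsp}(\mathcal K,\mathcal S_mA)$ and $\operatorname{hsp}_\pm(\mathcal K,\mathcal S_m\mathcal B_mA)$ both hold with probability at least $1-1/n$.*

### 2.3. Fixed alphabets and missing measurements

Let $\Sigma\subset\mathbb R$ be finite with $|\Sigma|\ge2$, and let $t\ge0$ be an integer. Denote by $m_\Sigma(n,k,t)$ the least $m>t$ for which some $A\in\Sigma^{m\times n}$ satisfies $\operatorname{hsp}(\mathcal K,\mathcal S_{m-t,m}A)$.

**Theorem 3 (alphabet dichotomy).** *For $n$ sufficiently large in terms of $\Sigma$, and with constants depending only on $\Sigma$,*

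$$\log\frac{m_\Sigma(n,k,t)}{t+1}\asymp
\begin{cases}\log n+k^{1/3}\log^{2/3}(en/k)&\text{if $\Sigma$ lies in an arithmetic progression,}\\ \log n&\text{otherwise.}\end{cases}$$

### 2.4. Applications

Substituting into Theorems 1 and 3 gives the following.

**Corollary 1.**

*i) For $m\ge C_0n$ we have $b(m,n,n)\asymp1+\sqrt n/\log^{3/2}(m/n)$. Thus $\frac12\log_2n+O(1)$ bits per integer entry are necessary and sufficient for unlabeled sensing with $O(n)$ measurements.*

*ii) For $m=\lceil C_0k\log(en/k)\rceil$ we have $b(m,n,k)\asymp\sqrt k\log(en/k)$.*

*iii) The least $m$ for which $\operatorname{hsp}(\mathbb R^n,\mathcal S_mA)$ is possible is $\exp(\Theta(n^{1/3}))$ over each of $\{0,1\}$, $\{\pm1\}$ and $\{0,1,2\}$. It is $n^{\Theta(1)}$ over $\{0,1,\sqrt2\}$.*

## 3. Preliminaries

Write $Q_s=s\log(en/s)$. For $1\le s\le k$ we have

$$\max\{s,\log(en)\}\le Q_s\le Q,\qquad Q_s/\sqrt s\le2Q/\sqrt k. \tag{1}$$

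The last inequality follows from $1+\log y\le2\sqrt y$ with $y=k/s$. The *histogram* of a vector records how often each value occurs among its entries. The symbols $\varepsilon_j$ and $\varepsilon_{gi}$ denote independent uniform signs.

**Definition 2.** A random variable is *$(M,\mu)$-spread* if its law is at least $\mu\nu$ for some probability measure $\nu$ whose atoms have mass at most $1/M$. A pair $(Y,Y')$ is *$(M,\mu)$-separated* if its law is at least $\mu\nu$ for some probability measure $\nu$ under which $Y\ne Y'$ and the atoms of $Y$ have mass at most $1/M$.

Both properties persist when $M$ or $\mu$ decreases. Spread is preserved by invertible affine maps and by adding an independent variable. If a variable is conditionally $(M,\mu)$-spread with probability at least $\pi$, then it is $(M,\pi\mu)$-spread.

The next three lemmas are proved in §5.

**Lemma 1.** *Consider either of the following situations.*

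*i) The $a_j$ are independent and uniform on $\{0,\dots,B\}$, the reals $x_j$ are nonzero, and*
$$X=\sum_{j\le s}a_jx_j,\qquad W=\sum_{j\le s}(2a_j-B),\qquad\sigma=B\sqrt s.$$

*ii) For each $g\le G$ the numbers $|z_{g1}|,\dots,|z_{g\Delta}|$ are nonzero and distinct, and*
$$X=\sum_{g,i}\varepsilon_{gi}z_{gi},\qquad W=\sum_{g,i}i\,\varepsilon_{gi},\qquad\sigma=\sqrt{G\Delta^3}.$$

*Then $X$ is $(c\sigma,1)$-spread. It is also $(M,\Pr(W\ge2M))$-spread for every $M>0$.*

**Lemma 2.** *For $u_1,\dots,u_s\ge0$ and an integer $1\le\ell\le s$,*
$$\Pr\Big(\sum_j\varepsilon_ju_j\ge\tfrac12\sqrt{\ell/s}\,\sum_ju_j\Big)\ge24^{-\ell}.$$

**Lemma 3.** *Let $(Y_i,Y_i')$, $i\le m$, be independent copies of a pair $(Y,Y')$ with finitely many values. Let $p$ be the probability that the multisets $\{Y_i\}$ and $\{Y_i'\}$ coincide.*

*i) If $\Pr(Y\ne Y')\ge1/18$, then $p\le C/\sqrt m$.*

*ii) If the pair is $(M,\mu)$-separated, $M\ge C$ and $K:=\mu m/M\ge C$, then $p\le K^{-M/40}$.*

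*iii) If the pair is $(M,1-\lambda)$-separated, then $p\le2^{m+1}(\lambda+m/M)^{m/2}$.*

## 4. Proofs

The upper bounds in Theorems 1 and 3 use Theorem 2. Its proof in §4.2 depends only on §3.

### 4.1. Proof of Theorem 1

*Upper bounds.* Take $C_0=4C_1$. By (1) we have $Q/\sqrt k\le2\sqrt n$, and $e^{C_1Q/m}\le(en)^{1/4}$ for $m\ge C_0k$. So for large $n$ the least positive integer $B$ allowed by (H1), respectively (H2), is at most $n$, and Theorem 2 applies. For bounded $n$ we have $b^*\le C$ by [1, Theorem 5] and monotonicity in $m$.

*Lower bounds.* Let $A$ have height $B$ and either of the two properties. Then $B\ge1$, and the map sending $x\in\mathcal K$ to the histogram of $Ax$ is at most two-to-one. Put $\rho=B\sqrt k$ and $\omega(v)=e^{v^2/4\rho^2}$.

There are $2^k\binom nk\ge e^{Q/2}$ vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. For a uniformly random one, each entry $Z$ of $Ax$ satisfies $\mathbb E e^{yZ}\le e^{y^2\rho^2/2}$ for all real $y$. Averaging over a Gaussian $y$ gives $\mathbb E\,\omega(Z)\le\sqrt2$. By Markov's inequality there is a set $\mathcal X$ of such vectors with

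$$|\mathcal X|\ge\tfrac12e^{Q/2},\qquad\sum_{i\le m}\omega\big((Ax)_i\big)\le3m\quad\text{for all }x\in\mathcal X.\tag{2}$$

For $y>0$ and $0<z\le1$, give a histogram $(n_v)_{v\in\mathbb Z}$ the weight $\prod_v(ze^{-y\omega(v)})^{n_v}$. Each histogram arising from $\mathcal X$ has weight at least $z^me^{-3ym}$. Summing the weights of all histograms yields

$$\tfrac14e^{Q/2}\le z^{-m}e^{3ym}\prod_{v\in\mathbb Z}\big(1-ze^{-y\omega(v)}\big)^{-1}.\tag{3}$$

For part i), take $z=1$ and $y=Q/(12m)$, and put $L=\log(1/y)$. Since $(1-e^{-w})^{-1}\le1+1/w$ for $w>0$,

$$Q/4-\log4\le\sum_v\log\big(1+e^{L-v^2/4\rho^2}\big)\le C\rho L^{3/2}.$$

For the last step, the terms with $|v|\le4\rho\sqrt L$ are at most $L+1$, and the others are at most $e^{-v^2/8\rho^2}$. As $\rho,L\ge1$, we obtain $B\ge cQ/(\sqrt k\log^{3/2}(m/Q))$.

Next, the $n$ columns of $A$ have distinct histograms on $2B+1$ values. The same argument with $\omega$ replaced by $1$ gives $n\le e^{ym}(1+1/y)^{2B+1}$. Taking $y=\log(en)/(2m)$ gives $B\ge c\log(en)/\log(m/\log(en))$. This proves i).

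For part ii), take $y=1$ and $z=\min\{1,m/\rho\}$ in (3). The logarithm of the product is at most $2z\sum_ve^{-\omega(v)}\le Cz\rho\le Cm$. Hence $Q/2\le m\log(1/z)+Cm$. If $Q/m$ exceeds a large constant, then

$$\rho\ge me^{Q/4m}\ge(Q/8)\,e^{Q/8m},$$

as required. Otherwise the bound follows from part i) with $\lceil C_0Q\rceil$ rows and monotonicity. ∎

### 4.2. Proof of Theorem 2

To treat both properties together, let $U=\{1\}$ or $U=\{\pm1\}$. The *label* of an integer or a residue is its orbit under $U$. A *witness* is a pair $(x,x')$ of $k$-sparse integer vectors with $x'\notin Ux$ and with entries at most $2(2n)!\,n^{2n}$ in absolute value.

If the property fails, then $Ax$ and $Ax'$ have the same multiset of labels for some witness. To see this, fix the supports and the signed or unsigned permutation in a real counterexample. This gives a linear system in at most $2k$ unknowns with integer coefficients bounded by $B$. By Cramer's rule its solution space has an integer basis with entries bounded by $(2k)!B^{2k}$. Some basis vector, or some sum of two, satisfies $x'\notin Ux$.

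Let $\mathcal P$ be the set of primes in $[n^{10},2n^{10}]$, so that $|\mathcal P|\ge n^9$ for large $n$. For $P\in\mathcal P$, let $F(P,x,x')$ be the event that $Ax$ and $Ax'$ have the same multiset of labels modulo $P$. This event depends on $x,x'$ only through their residues. Put

$$p(x,x')=\min_{P\in\mathcal P}\Pr F(P,x,x').$$

We now define a complexity that controls both the number of residues and this probability. Let $x\neq0$ have $s$ nonzero entries. Partition its support into classes according to $|x_j|$, and number the classes $1,2,\dots$ in order of non-increasing size. The *rank* of an index is the number of its class. Let $s_D$ count the indices of rank at least $D$.

The *diversity* $D=D(x)$ is the largest $D\in\{1,2,4,\dots\}$ with $s_D\ge sD^{-1/16}$. In particular $D\le s$. Set

$$\kappa(x)=\max\{Q_s,\ s\log D\},\qquad\kappa(0)=0.$$

The following two propositions are proved in §4.2.1 and §4.2.2.

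**Proposition 1.** *For $P\in\mathcal P$ and $h\ge1$, the integer vectors with $\kappa(x)\le h$ have at most $e^{Ch}$ residues modulo $P$.*

**Proposition 2.** *Let $\Gamma\ge1$, and suppose the hypotheses of Theorem 2 hold with $C_1$ sufficiently large in terms of $\Gamma$. Then $p(x,x')\le e^{-\Gamma\kappa(x)}$ for every witness with $x\ne0$.*

By symmetry it suffices to consider witnesses with $\kappa(x)\ge\kappa(x')$, and these have $x\ne0$. Assign to each one an event $F(P,x,x')$ of probability $p(x,x')$. Failure of the property implies one of the assigned events.

Fix $h=\lceil\kappa(x)\rceil$, which is at least $\log(en)$. By Proposition 1, the witnesses with this value of $h$ give at most $|\mathcal P|e^{2Ch}\le e^{C'h}$ distinct events, with $C'$ absolute. By Proposition 2, each has probability at most $e^{-\Gamma h/2}$. With $\Gamma=2C'+6$, the failure probability is at most $\sum_{h\ge\log(en)}e^{-3h}\le1/(2n)$. Summing over the two choices of $U$ finishes the proof. ∎

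#### 4.2.1. Proof of Proposition 1

The residue of a nonzero $x$ is determined by its support, its signs, the ranks of its indices, and the residues of its $d$ distinct nonzero absolute values. Since $s\le Q_s\le h$, there are at most $e^{Ch}$ choices of support and signs. By the maximality of $D$,

$$\sum_j\log_2\operatorname{rank}(j)\le\sum_{i\ge0}s_{2^i}\le s(1+\log_2D)+s\sum_{i\ge0}2^{-i/16}\le Ch.$$

The number of sequences of $s$ positive integers obeying this bound is at most $4^{Ch}(\sum_{q\ge1}q^{-2})^s$, which is $e^{O(h)}$.

It remains to show $d\log P\le C\kappa(x)$. If $s\le\sqrt n$, this follows from $Q_s\ge\frac s2\log n$. If $s>\sqrt n$ and $D>\sqrt s$, it follows from $s\log D\ge\frac s4\log n$. In the remaining case, let $D'$ be the power of two in $(\sqrt s,2\sqrt s]$. Then $D'>D$, so $d\le D'+s_{D'}\le3s^{31/32}$. Since $s>\sqrt n$, this gives $d\log P\le Cs$. ∎

#### 4.2.2. Proof of Proposition 2

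Fix a witness with $x\ne0$, and write $s,D,\kappa$ for the parameters of $x$. Let $a$ be a row of $A$, and put $X=\langle a,x\rangle$ and $X'=\langle a,x'\rangle$. We first show that $X$ is spread, with a gain when $D$ is large. We then convert spread into bounds on $p(x,x')$.

**Lemma 4 (Spread).** *Let $1\le\ell\le s$ be an integer and put $R=\sqrt s\,D^{1/4}\min\{B,s^{9/16}\}$.*

*i) $X$ is $(cB\sqrt s,1)$-spread and $(cB\sqrt{s\ell},e^{-5\ell})$-spread.*

*ii) $X$ is $(cR,1-CD^{-1/16})$-spread and $(cR\sqrt\ell,e^{-5\ell})$-spread.*

*Proof.* Write $2a_j-B=\varepsilon_ju_j$, where $u_j=|2a_j-B|$ is independent of $\varepsilon_j$. We have $u_j\le B$ and $\mathbb Eu_j\ge B/2$. So the sum of the $u_j$ over the support of $x$ is at least $sB/4$ with probability at least $1/3$. Lemma 1 i) and Lemma 2 now give i), because $24^{-\ell}/3\ge e^{-5\ell}$.

For bounded $D$, part ii) follows from i), so assume $D$ is large. Put $\lambda=D^{-1/16}$ and $z_j=u_jx_j$. Up to an affine change, $X$ equals $\sum_j\varepsilon_jz_j$. Let $J$ be the set of indices of rank at least $D$. Then $|J|\ge\lambda s$, and every class in $J$ has size at most $s/D$.

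For distinct $j,l\in J$, the event $|z_j|=|z_l|\ne0$ requires $|x_l/x_j|$ to be rational. Let $q$ be the larger of its reduced numerator and denominator. At most $B/q$ pairs $(u_j,u_l)$ realize the event, so its probability is at most $4/(Bq)$.

Fix $j$ and sum $1/q$ over $l\in J$. The terms with $q>\sqrt D$ contribute at most $s/\sqrt D$. Each $q\le\sqrt D$ arises from at most $2q$ ratios, and each ratio from at most $s/D$ indices, so these terms contribute at most $2s/\sqrt D$. With $N_j=\#\{l\in J:|z_l|=|z_j|\}$ we conclude that

$$\mathbb E\big[N_j\mathbf 1_{z_j\ne0}\big]\le1+\frac{12s}{B\sqrt D}.$$

Let $G$ be the ceiling of $\lambda^{-1}$ times the right side. By Markov's inequality, with probability at least $1-4\lambda$, at most $|J|/4$ indices of $J$ have $z_j\ne0$ and $N_j>G$. Also $\Pr(u_j=0)\le1/3$. So by Chebyshev's inequality at most $|J|/2$ indices of $J$ have $z_j=0$, except with probability at most $9/|J|\le9\lambda$.

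Thus, with probability at least $1-13\lambda$, at least $\lambda s/4$ indices of $J$ have $z_j\ne0$ and $N_j\le G$. Condition on such a value of $(u_j)$ and put $\Delta=\lfloor\lambda s/4G\rfloor$. We have

$$\frac{\lambda s}{4G}\ge c\lambda^2\min\{s,B\sqrt D\}\ge cD^{3/8}\ge1,$$

so $\Delta\ge\lambda s/8G$. Sort $G\Delta$ of these indices by $|z_j|$ and deal them cyclically into $G$ groups. Within each group the values $|z_j|$ are distinct. Using $G\Delta\le s$ and $D\le s$,

$$\sqrt{G\Delta^3}\ \ge\ \frac{G\Delta^2}{\sqrt s}\ \ge\ c\sqrt s\,D^{-3/16}\min\{s,B\sqrt D\}\ \ge\ cR.$$

Lemma 1 ii) gives the first assertion. For the second, apply Lemma 2 to the coefficients of $W$, padded with zeros to length $s$. Their sum is at least $G\Delta^2/2$, so $X$ is conditionally $(cR\sqrt\ell,24^{-\ell})$-spread. Finally $1-13\lambda\ge1/3$. ∎

**Lemma 5 (Reduction).** *Suppose the labels of $(X,X')$ are $(M,\mu)$-separated, with $M\le n^6$, and let $6n^{-6}\le\delta\le1/2$. Then for some $P\in\mathcal P$ the labels modulo $P$ are $(\delta M/24,(1-\delta)\mu)$-separated.*

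*Proof.* For large $n$, all sums and differences of two values of $X$ or $X'$ are at most $2^{n^2}$ in absolute value. So two distinct labels become equal modulo a random $P\in\mathcal P$ with probability at most $2n^2/n^9\le n^{-6}$.

Let $\nu$ be as in Definition 2. After reduction, the expected $\nu$-mass of the diagonal is at most $n^{-6}$. The expected sum of the squared atoms of the first marginal is at most $1/M+n^{-6}\le2/M$. Hence for some $P$ these two quantities are at most $3n^{-6}\le\delta/2$ and $6/M$.

The first labels of mass above $12/(\delta M)$ then have total mass at most $\delta/2$. Remove them and the diagonal, and renormalize. ∎

**Lemma 6 (Collision).**

*i) If $X$ is $(M,\mu)$-spread, $M\le n^6$ and $C\le K\le\min\{m,\mu m/M\}$, then $p(x,x')\le K^{-cM}$.*

*ii) If $X$ is $(m/\eta^2,1-\eta)$-spread, $1/n\le\eta\le1/4$, $B\ge2/\eta$ and $m\le n^4$, then $p(x,x')\le(C\eta)^{m/2}$.*

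*Proof.* Call a row $a$ a *loop* if $X$ and $X'$ have the same label. Loops are the zeros of the nonzero form $f=X-X'$ or $f=X^2-X'^2$, according to $U$.

i) There is a fixed set of at most two coordinates such that every row $a$ can be turned into a non-loop $a^*$ by changing each of them by at most $1$. If $f$ has a mixed term, use its two variables: the mixed second difference of $f$ on every unit square is nonzero. Otherwise use any variable occurring in $f$, noting that $a_j$ and $a_j^2$ are strictly increasing on $\{0,\dots,B\}$.

By hypothesis there is a probability measure on rows, at most $1/\mu$ times the uniform one, under which $X$ has atoms of mass at most $1/M$. Push it forward by $a\mapsto a^*$. This map is at most nine-to-one, and $X(a^*)-X(a)$ takes at most nine values. A label has at most two elements, so the labels are $(M/18,\mu/9)$-separated. By Lemma 5 with $\delta=1/2$, they are $(M/864,\mu/18)$-separated modulo some $P$.

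If $M$ exceeds a large constant, Lemma 3 ii) finishes the proof. Otherwise repeat the argument with $M=\mu=1$, which is always permitted. Lemma 3 i) then gives $p(x,x')\le C/\sqrt m\le K^{-1/4}$, which suffices for bounded $M$.

ii) By the Schwartz–Zippel lemma, loops have probability at most $2/(B+1)\le\eta$. Removing them shows that the labels are $(m/4\eta^2,1-2\eta)$-separated. By Lemma 5 with $\delta=\eta$, they are $(m/96\eta,1-3\eta)$-separated modulo some $P$. Lemma 3 iii) gives the bound $2^{m+1}(99\eta)^{m/2}$. ∎

We can now prove the proposition. Choose $T$ large in terms of $\Gamma$, then $D_0$ large in terms of $T$, and finally $C_1$ large in terms of all three. Put $L=\max\{1,\log(m/Q_s)\}$ and $\psi(y)=y\sqrt{\min\{y,s\}}$. Either hypothesis implies

$$B\sqrt s\,\psi(L)\ge\tfrac12C_1Q_s.\tag{4}$$

Under (H2) this follows from (1). Under (H1) with $L\le s$, it follows from (1), the second term of $\beta$, and $L\ge\log(m/Q)$. Under (H1) with $L>s$, we have $\log(m/\log(en))\le L+\log s\le2L$. The first term of $\beta$ then gives $BsL\ge\frac12C_1s\log(en)\ge\frac12C_1Q_s$.

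Note also that if $\kappa>Q_s$, then $s\ge D>en/s$, and so

$$s>\sqrt n,\qquad g:=\kappa/Q_s\le\log D.\tag{5}$$

We distinguish three cases. Since $\kappa\le n\log(en)$, the restrictions $M\le n^6$ and $m\le n^4$ of Lemma 6 hold where they are used.

**Case 1: $m\ge T\kappa$.** Put $\Lambda=\log(m/\kappa)$. Let $R^*=B\sqrt s$ if $\kappa=Q_s$, and $R^*=R$ otherwise. We claim that $R^*\psi(\Lambda)\ge T\kappa$.

If $\kappa=Q_s$, this follows from (4). If $\kappa>Q_s$ and $B>s^{9/16}$, then $R\ge s^{17/16}\ge Ts\log s\ge T\kappa$ by (5). If $\kappa>Q_s$ and $B\le s^{9/16}$, then $L=\Lambda+\log g\le g\Lambda$, so $\psi(L)\le g^{3/2}\psi(\Lambda)$. By (4) and (5),

$$R\,\psi(\Lambda)\ge\tfrac12C_1\kappa\,D^{1/4}g^{-5/2}\ge\tfrac12C_1\kappa\,e^{g/4}g^{-5/2}\ge T\kappa.$$

This proves the claim.

Apply Lemma 4 with $\ell=\min\{s,\lfloor\Lambda/10\rfloor\}$. It shows that $X$ is $(cT\kappa/\Lambda,e^{-\Lambda/2})$-spread. Hence $X$ is $(M,e^{-\Lambda/2})$-spread for $M=T^{1/4}\kappa/\Lambda$. Since $e^\Lambda\ge T$, we have $e^{-\Lambda/2}m/M\ge e^{\Lambda/4}$. Lemma 6 i) with $K=e^{\Lambda/4}$ gives

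$$p(x,x')\le e^{-cT^{1/4}\kappa}\le e^{-\Gamma\kappa}.$$

**Case 2: $m<T\kappa$, $\kappa>Q_s$ and $D\ge D_0$.** By (5) we have $m/Q_s\le T\log D$, so $L^{3/2}\le\log D$. Then (4) gives $B\ge\sqrt s/\log D\ge\sqrt D/\log D$, and

$$R\ge\frac{sD^{1/4}}{\log D}\ge\frac{mD^{1/4}}{T\log^2D}.$$

By Lemma 4 ii), the hypotheses of Lemma 6 ii) hold with $\eta=D^{-1/20}$. Since $m\ge C_1s$,

$$p(x,x')\le D^{-m/50}\le e^{-C_1\kappa/50}\le e^{-\Gamma\kappa}.$$

**Case 3: the remaining witnesses.** Now $m<T\kappa$ and $\kappa\le Q_s\log D_0$, so $m<TQ_s\log D_0$. This rules out (H1), so (H2) holds. Put $\eta=e^{-C_1Q/2m}$, which is as small as we wish when $C_1$ is large. By (H2) and (1),

$$n\ge B\ge C_1\eta^{-2},\qquad B\sqrt s\ge\frac{C_1}{2T\log D_0}\cdot\frac m{\eta^2}.$$

Lemma 4 i) and Lemma 6 ii) give $p(x,x')\le\eta^{m/4}=e^{-C_1Q/8}\le e^{-\Gamma\kappa}$. ∎

### 4.3. Proof of Theorem 3

In this subsection constants may depend on $\Sigma$.

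*Lower bounds.* Suppose $A$ has the property, and put $w=m/(t+1)$. The measurements of two distinct signals share no sub-multiset of size $m-t$. So their histograms are at $\ell^1$-distance at least $2(t+1)$.

If $N$ counts of a histogram are rounded down to multiples of $(t+1)/N$, there are at most $(Nw+1)^N$ outcomes. Two histograms with the same outcome differ by less than $t+1$ in total on these counts. Applying this to the columns, with $N=|\Sigma|$, gives $\log w\ge c\log n$ for large $n$.

Now let $\Sigma\subset\alpha+\gamma\{0,\dots,B\}$, and write $A=\alpha\mathbf 1\mathbf 1^\top+\gamma A'$. Take the set $\mathcal X$ of (2) for the integer matrix $A'$. At least $e^{Q/2}/(2k+2)$ of its vectors have the same coordinate sum. For these vectors, the histograms of $A'x$ are pairwise at distance at least $2(t+1)$.

By (2), at most $(t+1)/4$ entries of $A'x$ exceed $V=2B\sqrt{k\log(12w)}$ in absolute value. Rounding the $N\le2V+1$ counts at the integers of $[-V,V]$ must therefore distinguish these vectors. Hence

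$$Q/2\le\log(2k+2)+N\log(Nw+1)\le C\sqrt k\,\log^{3/2}w,$$

where we used $\log k\le C\log w$. This gives $\log w\ge ck^{1/3}\log^{2/3}(en/k)$.

*Two reductions.* For the upper bounds we may assume $t=0$. Indeed, repeat every row $t+1$ times. After $t$ deletions, the full histogram is recovered by rounding each count up to a multiple of $t+1$.

We may also replace $\Sigma$ by any alphabet $\Sigma'\ni0$ with $\alpha+\gamma\Sigma'\subset\Sigma$ and $\gamma\ne0$. Given $A'$ over $\Sigma'$ with $m$ rows, append $m+1$ zero rows and apply $v\mapsto\alpha+\gamma v$ to all entries. The majority value among the new measurements is $\alpha\sum_jx_j$. Subtracting it and dividing by $\gamma$ recovers the histogram of $A'x$.

*Arithmetic progressions.* Take $\Sigma'=\{0,1\}$. Hypothesis (H1) holds with $B=1$ as soon as

$$\log(m/Q)\ge2C_1\log(en)+(2C_1Q/\sqrt k)^{2/3}.$$

Since $Q\le n$, Theorem 2 gives the stated bound.

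*Other alphabets.* Some three letters have an irrational ratio $(\sigma_2-\sigma_0)/(\sigma_1-\sigma_0)$. So we may take $\Sigma'=\{0,q,\theta\}$, where $q$ is a positive integer and $\theta$ is either transcendental or an irrational algebraic integer. Let $A$ have independent entries uniform on $\Sigma'$. We follow §4.2 with $U=\{1\}$ and three changes.

First, witnesses now have entries in $\mathbb Z[\theta]$. By Cramer's rule, these may be taken to be integer polynomials in $\theta$ of degree at most $2n$, with coefficients of size $e^{O(n\log n)}$.

Second, we change the reduction maps, again choosing $P\in\mathcal P$ at random.

- If $\theta$ is algebraic, reduce to $\mathbb Z[\theta]/(P)$. A nonzero difference of measurements has a nonzero coordinate of size $e^{O(n\log n)}$ in the power basis. It therefore vanishes for at most $n^2$ primes.
- If $\theta$ is transcendental, reduce modulo $P$ and send $\theta$ to a random residue. A nonzero difference vanishes with probability at most $n^{-7}+(2n+1)n^{-10}$.

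In both cases there are $n^{O(1)}$ maps, their targets have size $n^{O(1)}$, and distinct labels collide with probability at most $n^{-6}$. So Lemma 5 remains valid. Lemma 6 i) also remains valid. A loop is removed by changing the letter in a fixed coordinate with $x_j\ne x_j'$, and this map is at most three-to-one and shifts $X$ by one of at most seven values.

Third, $X$ is now $(cs,1/2)$-spread. Generate $a_j$ by choosing a random pair of letters and then a random member of that pair. Conditionally on the pairs, $2X$ is a constant plus $\sum_j\varepsilon_jd_jx_j$, where $d_j\in\{q,\theta,\theta-q\}$. Any two of these three numbers are linearly independent over $\mathbb Q$. So for distinct $j,l$ in the support, $d_jx_j$ and $d_lx_l$ are linearly independent over $\mathbb Q$ with probability at least $2/3$. By Markov's inequality, with probability at least $1/2$ this holds for at least a third of $\lfloor s/2\rfloor$ fixed disjoint pairs of indices.

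We use the following case of the Halász-type inequality of Ferber, Jain and Zhao [13, Theorem 1.11]. If $\ell$ is even and $2\ell$ vectors of $\mathbb R^d$ form $\ell$ linearly independent pairs, then their randomly signed sum has atoms of mass at most $\big(2^{-\ell}\binom\ell{\ell/2}\big)^2\le1/\ell$. Identifying the rational span of the $d_jx_j$ with some $\mathbb Q^d$ gives the claimed spread. For bounded $s$ the claim is trivial.

Now take $m=n^{C'}$. Lemma 6 i) with $K=\sqrt m$ gives $p(x,x')\le m^{-cs}$, where by symmetry $s$ is the larger support size in the witness. For each $s$ there are $n^{O(s)}$ reduced events. If $C'$ is large, the sum of their probabilities over all $s\ge1$ is less than $1$. ∎

## 5. Appendix

### 5.1. Proof of Lemma 1

A graded poset is *Peck* if its level sizes are symmetric and unimodal, and no union of $N$ antichains is larger than its $N$ largest levels together. Chains are Peck, and products of Peck posets are Peck [14].

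Order the subsets of $\{1,\dots,\Delta\}$ by declaring $I\le I'$ when $|I|\le|I'|$ and, for every $i\le|I|$, the $i$-th largest element of $I$ is at most that of $I'$. This poset $\mathsf M(\Delta)$ is graded by the sum of the elements. Stanley proved that it is Peck [11].

After reflecting variables and reindexing, we may assume $x_j>0$ in i) and $0<z_{g1}<\dots<z_{g\Delta}$ in ii). The sample space is the Peck poset $\{0,\dots,B\}^s$, respectively $\mathsf M(\Delta)^G$. On it $X$ is strictly increasing, and $W$ is twice the centered level.

The fibers of $X$ are antichains. So any $N$ atoms of $X$ have total mass at most that of the $N$ central atoms of $W$, which lie in $[-N,N]$. Cut the $N$ largest atoms of $X$ down to the mass of the $N$-th. What remains has total mass at least $\Pr(W>N)$, and each atom carries at most a fraction $1/N$ of it. Taking $N=\lceil M\rceil<2M$ proves the second assertion for $M>1$. For $M\le1$ it is trivial.

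For the first assertion it suffices to bound the atoms of $W$, which we do by Fourier inversion on $|\xi|\le1/2$. The normalized Dirichlet kernel $\phi_B(\xi)=(B+1)^{-1}\sum_{i=0}^Be^{2\pi\sqrt{-1}\,i\xi}$ satisfies

$$|\phi_B(\xi)|\le1-c\min\{B^2\xi^2,1\},\qquad\int|\phi_B|^2=\frac1{B+1}.$$

In i) the case $s=1$ is clear. For $s\ge2$ the atoms are at most

$$\int|\phi_B|^s\le\frac C{B\sqrt s}+\frac{e^{-c(s-2)}}{B+1}\le\frac C\sigma.$$

In ii) we have $\sum_{i\le\Delta}\sin^2(\pi i\xi)\ge\frac\Delta2(1-|\phi_\Delta(\xi)|)$. Since $|\cos y|\le e^{-\sin^2(y)/2}$, the atoms are at most

$$\int\prod_{i\le\Delta}|\cos(\pi i\xi)|^G\,d\xi\le\frac C{\sqrt{G\Delta^3}}+e^{-cG\Delta}\le\frac C\sigma.\qquad∎$$

### 5.2. Proof of Lemma 2

Split the indices into $\ell$ batches of size at most $2s/\ell$. The signed sum $Z$ over a batch is symmetric and has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $Z\ge(\mathbb EZ^2/2)^{1/2}$ with probability at least $1/24$. By Cauchy–Schwarz, this threshold is at least $\frac12\sqrt{\ell/s}$ times the sum of the $u_j$ in the batch. The batches are independent. ∎

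### 5.3. Proof of Lemma 3

i) Averaging over random sets of values gives a set $S$ that contains exactly one of $Y,Y'$ with probability at least $1/36$. If the multisets agree, the variables $\mathbf 1_S(Y_i)-\mathbf 1_S(Y_i')$ sum to zero. Except with probability $e^{-cm}$, the number $N$ of nonzero terms is at least $m/72$. Given their positions, these terms are independent and identically distributed signs. Their sum vanishes with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.

ii) Let $\nu$ be as in Definition 2. By averaging, some set $S$ has $\nu(Y\in S,\,Y'\notin S)\ge1/4$. Give $v\in S$ the weight $\nu(Y=v,\,Y'\notin S)\le1/M$. Greedy grouping yields $N\ge M/10$ disjoint sets $S_1,\dots,S_N\subset S$ with weights in $[1/M,2/M)$.

The law of $(Y,Y')$ is therefore a mixture of $N$ special components and a remainder. The $h$-th special component has probability exactly $\mu/M$ and is supported on $S_h\times S^c$. The number of samples drawn from special components is binomial with mean $NK$. It is at least $NK/2$ except with probability $e^{-NK/8}$.

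Condition on which samples are special and on the values of all the others. The special samples choose among the $N$ components uniformly and independently, and their second coordinates avoid $S$. So equality of the multisets prescribes how many of them choose each component.

The largest atom of a multinomial distribution does not increase with the number of trials. With $q=\lfloor K/2\rfloor$, Stirling's formula gives

$$p\le e^{-NK/8}+\frac{(Nq)!}{(q!)^NN^{Nq}}\le e^{-NK/8}+e\sqrt{Nq}\,(2\pi q)^{-N/2}\le K^{-N/4}$$

when $N$ and $K$ exceed a large constant.

iii) If the multisets agree, then $Y_i=Y'_{\pi(i)}$ for some permutation $\pi$. Either $\pi(i)\le i$ for at least half of the indices, or $\pi(i)\ge i$ for at least half of them. Conditionally on the earlier pairs, the event $Y_i\in\{Y'_1,\dots,Y'_i\}$ has probability at most $\lambda+m/M$. A union bound over sets of indices shows that the first alternative has probability at most $2^m(\lambda+m/M)^{m/2}$. Reversing the order treats the second. ∎
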